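\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\lip}{lip}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{\bf Optimal Gradient-Norm Step Sizes for Convex $(L_0,L_1)$-Smooth Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clipped, normalized and $(L_0,L_1)$-gradient descent all compute the step from the norm of the current gradient. We determine, up to absolute constants, the best dimension-free worst-case complexity of any deterministic rule of this kind on convex $(L_0,L_1)$-smooth functions. The rule may be discontinuous and may depend on $L_0$, $L_1$, the initial distance $R$ and the accuracy $\varepsilon$. If $\ln(1+L_1\varepsilon/(L_0R))\le(L_1R)^{2/5}$, the optimal number of iterations is
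\[
\Theta\left(1+\frac{L_0R^2}{\varepsilon}+(L_1R)^{6/5}\right).
\]
We also find its order for all larger $\varepsilon$. The optimum is attained by a rule that takes steps of logarithmic length while the gradient is above a threshold and clips below it. Published bounds for gradient descent in terms of these parameters have $(L_1R)^2$ as the last term. When $L_1R$ is large and $\ln(2+8L_1^2\varepsilon/L_0)\le(L_1R)^{1/3}$, we show that every continuous rule, clipping included, needs $\Omega((L_1R)^{4/3}/\ln(L_1R))$ iterations.
\end{abstract}

\section{Introduction}

We study the problem
\[
\min_{x\in\R^d} f(x),
\]
where $f$ is convex and $(L_0,L_1)$-smooth, so that its curvature at $x$ is at most $L_0+L_1\|\nabla f(x)\|$ \cite{zhang,chen}. This model was introduced to explain why a step size should react to the size of the gradient. The methods it motivates have the form
\begin{equation}\label{eq:rule}
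x^{k+1}=x^k-s\big(\|\nabla f(x^k)\|\big)\frac{\nabla f(x^k)}{\|\nabla f(x^k)\|}
\end{equation}
for some function $s$, which we call a \emph{rule}. Examples are gradient descent (GD) with a constant step, normalized GD with a constant step length, clipped GD \cite{zhang,koloskova}, $(L_0,L_1)$-GD \cite{gorbunov}, the steps that minimize an upper model of $f$ \cite{vankov,tyurin}, and isotropic nonlinear preconditioning \cite{maddison,oikonomidis}. In fact, every update $x\mapsto x+\Phi(\nabla f(x))$ that commutes with orthogonal transformations has the form \eqref{eq:rule}.

Let $R$ bound the initial distance to a minimizer, and let $F_0$ be the initial function error. Suitable rules are known to reach accuracy $\varepsilon$ in
\[
O\left(\frac{L_0R^2}{\varepsilon}+\min\Big\{(L_1R)^2,\ L_1R\ln\frac{F_0}{\varepsilon}\Big\}\right)
\]
iterations \cite{gorbunov,vankov,lobanov}. Tyurin \cite{tyurin} gives further bounds that are polynomial in the initial error or the initial gradient. The logarithmic term comes from a contraction factor $1-\Omega(1/(L_1R))$ in the regime $\|\nabla f\|\ge L_0/L_1$. Krivchenko \cite{krivchenko} sharpened this one-step factor with parameterized templates in the Performance Estimation Problem (PEP) framework \cite{drori,taylor}, and pointed out that the tightness of the existing analyses is largely unknown.

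For unrestricted first-order methods, Rudomanov, Fomin, Gasnikov and Stonyakin \cite{everest} showed that when $\varepsilon\le L_0R^2$ the complexity is $\sqrt{L_0R^2/\varepsilon}+L_1R$ up to a logarithmic factor. Their method uses momentum and a line search. For $L$-smooth functions, the power and the limits of predetermined step-size schedules are studied in \cite{silver,jeong}. Those results do not cover steps that respond to the gradient.

This leaves open how well the best rule \eqref{eq:rule} performs, and whether clipping is that rule. We answer both questions. Following \cite{krivchenko}, we treat gradient norms as prescribed parameters. We prescribe them along a whole trajectory, and use them to build worst-case functions.

\paragraph{Contributions.} All bounds are dimension-free, and the lower bounds apply to the best iterate.
\begin{itemize}
\item We prove that the optimal complexity over all rules \eqref{eq:rule} has order
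\begin{equation}\label{eq:theta}
1+\frac{L_0R^2}{\varepsilon}+\Big(\frac{L_1R}{\theta}\Big)^2,\qquad
\theta:=\max\Big\{(L_1R)^{2/5},\ \ln\Big(1+\frac{L_1\varepsilon}{L_0R}\Big)\Big\},
\end{equation}
for all $L_0,L_1,R,\varepsilon>0$ (Theorems~\ref{teo:upper} and~\ref{teo:main}). Unless $\varepsilon$ is exponentially large, the last term equals $(L_1R)^{6/5}$. The lower bound assumes no regularity of $s$ and loses no logarithmic factor.

\item Suppose in addition that $\|\nabla f(x^0)\|\le M$, where
\begin{equation}\label{eq:Lambda}
\Lambda:=\ln\frac{L_1M}{L_0+8L_1^2\varepsilon}\ \ge\ \ln(3+L_1R).
\end{equation}
Then the last term in \eqref{eq:theta} becomes $\min\{L_1R\sqrt{\Lambda},(L_1R/\theta)^2\}$. In particular, $(L_0,L_1)$-GD is an optimal rule whenever the first entry is the smaller one.

\item With no bound on the initial gradient, for large $L_1R$ and $\ln(2+8L_1^2\varepsilon/L_0)\le(L_1R)^{1/3}$, every continuous rule needs $\Omega((L_1R)^{4/3}/\ln(L_1R))$ iterations (Theorem~\ref{teo:cont}). At $\varepsilon=L_0R/L_1$, for instance, all continuous rules are polynomially slower than the optimal one.
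\end{itemize}
The term $(L_1R)^{6/5}$ dominates when $L_0$ is small relative to the accuracy. For small $\varepsilon$, our result says that no rule improves on the order $L_0R^2/\varepsilon$.

\section{Preliminaries}

The norm $\|\cdot\|$ is Euclidean. The function $f:\R^d\to\R$ is differentiable, and $L_0,L_1>0$.

\begin{assum}[Convexity]\label{as:cvx}
The function $f$ is convex and attains its minimum $f_*$.
\end{assum}

\begin{assum}[Symmetric $(L_0,L_1)$-smoothness \cite{chen}]\label{as:sm}
For all $x,y\in\R^d$,
\[
\|\nabla f(x)-\nabla f(y)\|\le\Big(L_0+L_1\sup_{u\in[x,y]}\|\nabla f(u)\|\Big)\|x-y\|.
\]
\end{assum}

\begin{definition}
Fix $R,\varepsilon>0$ and $M\in(0,\infty]$. A rule is an arbitrary function $s:(0,\infty)\to\R$, which may depend on $L_0,L_1,R,\varepsilon,M$. The iteration \eqref{eq:rule} stays in place if the gradient vanishes. The complexity of the rule is
\[
T(s):=\sup\ \inf\{k\ge0:\ f(x^k)-f_*\le\varepsilon\}.
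\]
The supremum is over all $d$, all $f$ satisfying Assumptions~\ref{as:cvx} and~\ref{as:sm}, and all $x^0$ such that $\|\nabla f(x^0)\|\le M$ and $\|x^0-x_*\|\le R$ for some minimizer $x_*$.
\end{definition}

Passing to the function $x\mapsto(L_1^2/L_0)f(x/L_1)$ makes $L_0=L_1=1$ and maps rules bijectively to rules. All lemmas and proofs use this normalization, and $\F$ denotes the resulting class. The radius and the accuracy become
\[
A:=L_1R,\qquad \delta:=L_1^2\varepsilon/L_0,
\]
and we keep the letter $M$ for the rescaled gradient bound. Put
\[
\lambda(G):=\ln(1+G),\qquad G_\delta:=1+8\delta .
\]
Then $L_0R^2/\varepsilon=A^2/\delta$, $\theta=\max\{A^{2/5},\lambda(\delta/A)\}$ and $\Lambda=\ln(M/G_\delta)$. Along a trajectory we write $F_k=f(x^k)-f_*$ and $G_k=\|\nabla f(x^k)\|$. The inequality $\ln t\le\frac{5}{2e}t^{2/5}$ gives
\begin{equation}\label{eq:log}
\ln(16A)\le3A^{2/5}.
\end{equation}

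\section{Properties of $(L_0,L_1)$-smooth convex functions}

For a map $\Psi$, let $\lip\Psi(x)$ be the upper limit of $\|\Psi(y)-\Psi(y')\|/\|y-y'\|$ as $y,y'\to x$ with $y\ne y'$.

\begin{lem}\label{lem:local}
A differentiable convex function with a minimizer belongs to $\F$ if and only if $\lip\nabla f(x)\le1+\|\nabla f(x)\|$ for every $x$. If $f_1,\dots,f_m\in\F$, then $f(x_1,\dots,x_m)=\sum_jf_j(x_j)$ belongs to $\F$.
\end{lem}
\begin{proof}
The gradient of a differentiable convex function is continuous, so Assumption~\ref{as:sm} implies the local bound. The converse follows by cutting $[x,y]$ into short pieces. For the sum, $\lip\nabla f(x)\le\max_j\lip\nabla f_j(x_j)\le1+\|\nabla f(x)\|$.
\end{proof}

Gr\"onwall's inequality along a segment gives $\|\nabla f(y)-\nabla f(x)\|\le(1+\|\nabla f(x)\|)(e^{\|y-x\|}-1)$ for $f\in\F$. After integration (see \cite[Lemma 2.5]{vankov} and \cite[Lemma A.1]{everest}),
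\begin{equation}\label{eq:descent}
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+(1+\|\nabla f(x)\|)\big(e^{\|y-x\|}-1-\|y-x\|\big).
\end{equation}

At a point with gradient norm $G$, we call a step \eqref{eq:rule} \emph{short} if its length is $G/(2(1+G))$, and \emph{long} if its length is $\lambda(G)/2$. A long step can increase $f$, but it always moves closer to every minimizer.

\begin{lem}\label{lem:step}
Let $f\in\F$, $G=\|\nabla f(x)\|>0$ and $F=f(x)-f_*$. A long step $x\mapsto x^+$ satisfies
\begin{equation}\label{eq:long}
\|x^+-x_*\|^2\le\|x-x_*\|^2-\lambda(G)^2/4 .
\end{equation}
A short step satisfies
\begin{equation}\label{eq:short}
\|x^+-x_*\|^2\le\|x-x_*\|^2-\frac{F}{1+G},\qquad f(x^+)\le f(x)-\frac{G^2}{4(1+G)} .
\end{equation}
In particular, $F\ge G/8$ if $G\ge1$, and therefore
\begin{equation}\label{eq:gap}
G\ge G_\delta\quad\Longrightarrow\quad F>\delta .
\end{equation}
\end{lem}
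\begin{proof}
Write $g=\nabla f(x)$, $\lambda=\lambda(G)$ and $y=x_*+\lambda g/G$. Convexity and \eqref{eq:descent} at $x_*$ give $f(x)+\langle g,y-x\rangle\le f(y)\le f_*+G-\lambda$. Hence
\[
\langle g,x-x_*\rangle\ge F+(1+G)\lambda-G .
\]
This inequality is known \cite[Lemma 2.7]{vankov}, \cite[Lemma 3.2]{everest}. By concavity, $(1+G)\lambda-G=\int_0^G\ln(1+u)\,du\ge G\lambda/2$. So a step of length $s\ge0$ satisfies
\[
\|x^+-x_*\|^2\le\|x-x_*\|^2-2sF/G-s(\lambda-s).
\]
This proves \eqref{eq:long}. Since $G/(1+G)\le\lambda$, it also proves the first part of \eqref{eq:short}. For a short step, $s\le1/2$ and $e^s-1-s\le s^2$. Then \eqref{eq:descent} gives $f(x^+)\le f(x)-Gs+(1+G)s^2=f(x)-Gs/2$. The last claims follow from $f(x^+)\ge f_*$.
\end{proof}

\begin{lem}[Monotonicity of the gradient norm \cite{gorbunov}]\label{lem:mono}
Let $f\in\F$ and $0<\eta\le\nu$, where $\nu=e^{-\nu}\approx0.567$. Then $x^+=x-\eta\nabla f(x)/(1+\|\nabla f(x)\|)$ satisfies $\|\nabla f(x^+)\|\le\|\nabla f(x)\|$. Short steps are the case $\eta=1/2$.
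\end{lem}

We can now state the method, in the original units. With $\theta=\infty$ it takes only short steps and coincides with $(L_0,L_1)$-GD for $\eta=1/2$.

\begin{algorithm}[H]
\caption{Switching GD}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0$, $L_0$, $L_1$, threshold $\theta>0$
\FOR{$k=0,1,\dots$}
\STATE $g^k=\nabla f(x^k)$, \quad $\lambda_k=\ln(1+L_1\|g^k\|/L_0)$
\IF{$\lambda_k>\theta$}
\STATE $x^{k+1}=x^k-\lambda_kg^k/(2L_1\|g^k\|)$
\ELSE
\STATE $x^{k+1}=x^k-g^k/\big(2(L_0+L_1\|g^k\|)\big)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Steps that grow logarithmically with the gradient occur in nonlinear preconditioning \cite{maddison,oikonomidis}. The use of the inequality at the minimizer to control iterations with huge gradients has a precedent in the accelerated method of \cite{everest}. The improvement here comes from switching abruptly at the right threshold.

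The next lemma shows that a one-step contraction factor understates the progress of short steps. A step that contracts the error poorly must reduce the distance substantially.

\begin{lem}\label{lem:short}
Let $f\in\F$, $\|x^0-x_*\|\le A$ and $G_0>0$, and let all steps be short. If $G_k\ge1$ for all $k<N$, then
\begin{equation}\label{eq:super}
F_N\le F_0\exp\Big(-\frac{N^2}{16A^2}\Big).
\end{equation}
In any case, $F_k\le\delta$ for all $k\ge1+2A^2/\delta+4A\sqrt{\max\{0,\ln(16AG_0/G_\delta)\}}$.
\end{lem}
\begin{proof}
By \eqref{eq:short}, $\sum_{k<N}F_k/G_k\le2A^2$ and $F_{k+1}\le F_k-G_k/8\le F_k\exp(-G_k/(8F_k))$. The Cauchy--Schwarz inequality gives $\sum_{k<N}G_k/F_k\ge N^2/(2A^2)$, and \eqref{eq:super} follows.

Both $F_k$ and $G_k$ are nonincreasing. The indices with $F_k>\delta$ and $G_k\ge1$ therefore form an initial segment. Suppose it is nonempty and ends at $N$. Then $F_N\ge\max\{\delta,1/8\}\ge G_\delta/16$, while $F_0\le AG_0$ by convexity. By \eqref{eq:super}, $N^2\le16A^2\ln(16AG_0/G_\delta)$. Each index with $F_k>\delta$ and $G_k<1$ reduces the squared distance by at least $\delta/2$, so there are at most $2A^2/\delta$ such indices.
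\end{proof}

\section{Construction of worst-case templates}

A rule sees only gradient norms. To prove lower bounds, it is therefore enough to produce functions along which these norms take prescribed values. The values must be attained exactly, because the rule may be discontinuous everywhere.

\begin{definition}
Fix step sizes $\gamma_0,\dots,\gamma_{N-1}>0$. Positive numbers $b_0,\dots,b_N$ are \emph{realizable at distance $D$} if there are $f\in\F$ and a point $x^0$ within distance $D$ of a minimizer such that the iterates $x^{k+1}=x^k-\gamma_k\nabla f(x^k)$ satisfy $\|\nabla f(x^k)\|=b_k$ for $0\le k\le N$.
\end{definition}

Suppose several sequences $(b^j_k)_k$, which we call \emph{blocks}, are realizable at distances $D_j$ for the same step sizes. By Lemma~\ref{lem:local}, the sequence $G_k=(\sum_j(b_k^j)^2)^{1/2}$ is realizable at distance $D=(\sum_jD_j^2)^{1/2}$. Together with \eqref{eq:gap}, this gives our criterion:
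\begin{equation}\label{eq:crit}
D\le A,\quad G_0\le M,\quad G_k\ge G_\delta\ \text{ and }\ \gamma_k=\frac{s(G_k)}{G_k}\ \text{ for } k<N
\quad\Longrightarrow\quad T(s)\ge N .
\end{equation}

We first build a valley that absorbs a prescribed number of large steps and then releases the iterate. It combines the chain directions familiar from Nesterov's lower bound \cite{nesterov} with smoothing by an exponential kernel, as suggested in \cite[Section 2]{vankov}.

\begin{lem}\label{lem:valley}
Let $c\in(0,1]$, $r=4\ln(1+1/c)$, $t\ge4r$, and let $n\ge0$ be an integer. In $\R^{n+1}$ with standard basis $e_0,\dots,e_n$, put
\[
a_0=e_0,\quad a_i=\frac{e_i-e_{i-1}}{\sqrt2}\ \ (1\le i\le n),\qquad
z_0=\Big(t-\frac t{\sqrt2}\Big)e_0,\quad z_i=-\frac t{\sqrt2}e_{i-1}\ \ (1\le i\le n+1),
\]
so that $z_{i+1}=z_i-ta_i$. There is a differentiable convex function $\kappa\ge0$ such that
\begin{enumerate}
\item[(i)] $\|\nabla\kappa\|\le1$ and $\lip\nabla\kappa\le(c+\|\nabla\kappa\|)/4$ everywhere;
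\item[(ii)] $\nabla\kappa(z_0+\zeta e_0)=a_0$ for all $\zeta\ge0$, and $\nabla\kappa(z_i)=a_i$ for $1\le i\le n$;
\item[(iii)] $\kappa(z_{n+1})=\kappa(0)=0$.
\end{enumerate}
\end{lem}
\begin{proof}
Define
\[
P(y)=\max\{0,\langle a_0,y\rangle,\dots,\langle a_n,y\rangle\},\qquad
B(w)=4c\big(e^{\|w\|/4}-1-\|w\|/4\big),
\]
and $\kappa(z)=\min_y\{P(y)+B(z-y)\}$. The function $B$ is $C^2$ and strongly convex, with $\|\nabla B(w)\|=c(e^{\|w\|/4}-1)$. The largest eigenvalue of $\nabla^2B(w)$ is the radial one, $(c+\|\nabla B(w)\|)/4$.

The function $\kappa$ is convex and nonnegative. The minimizer $y$ in its definition is unique and is characterized by $\nabla B(w)\in\partial P(y)$, where $w=z-y$. The smooth function $P(y)+B(\cdot-y)$ touches $\kappa$ from above at $z$. Hence $\kappa$ is differentiable, with $\nabla\kappa(z)=\nabla B(w)\in\partial P(y)$. In particular $\|\nabla\kappa\|\le1$, and $w=(\nabla B)^{-1}(\nabla\kappa(z))$ is continuous in $z$.

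Take two points $z,z'$ with gradients $g,g'$. Then $g-g'=\bar H(w-w')$, where $\bar H$ is the average of $\nabla^2B$ over $[w,w']$. By monotonicity of $\partial P$,
\[
\langle g-g',z-z'\rangle\ge\langle g-g',w-w'\rangle\ge\|g-g'\|^2/\|\bar H\| .
\]
So $\|g-g'\|\le\|\bar H\|\,\|z-z'\|$. Letting $z,z'$ tend to a common point proves (i).

Since $\nabla B(ra_i)=a_i$, we have $\nabla\kappa(z)=a_i$ whenever $\langle a_i,y\rangle=P(y)$ at $y=z-ra_i$. For $z=z_0+\zeta e_0$ and $i=0$, this $y$ is a nonnegative multiple of $e_0$, and the condition holds. For $z=z_i$ with $1\le i\le n$, we have $\langle a_i,y\rangle=t/2-r\ge r$. For $j\ne i$ we have $\langle a_j,z_i\rangle\le0$, hence $\langle a_j,y\rangle\le r$. This proves (ii). Finally, $0\le\kappa\le P$ and $P(z_{n+1})=P(0)=0$, which proves (iii).
\end{proof}

The next lemma gives two templates. In the first, every step is charged to the initial distance in full. In the second, the steps made in the valley are charged only a fraction $c$ of their length.

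\begin{lem}\label{lem:template}
Fix $\gamma_0,\dots,\gamma_{N-1}>0$ and $b_0,\dots,b_N>0$. Sums over $k$ are restricted to $0\le k<N$.
\begin{enumerate}
\item[(a)] If $0\le\ln(b_k/b_{k+1})\le\gamma_kb_k/4$ for all $k<N$, the sequence is realizable at distance
\[
\sum_k\gamma_kb_k+4\lambda(b_0).
\]
\item[(b)] Let $c\in(0,1]$, $0\le p<p'\le N$ and $\sigma\ge24\ln(1+1/c)$. Suppose that
\begin{align*}
&b_k=b_0\ \ (k<p'), && \gamma_kb_0=\sigma\ \ (p\le k<p'),\\
&b_{p'}=cb_0/\sqrt{1+c^2}, && 0\le\ln(b_k/b_{k+1})\le c\gamma_kb_k/4\ \ (p'\le k<N).
\end{align*}
Then the sequence is realizable at distance
\[
\sum_{k\notin[p,p')}\gamma_kb_k+c(p'-p)\sigma+\sigma+\frac{4\lambda(b_0)}{c}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
We start with (b). Put $q_k=b_0/\sqrt{1+c^2}$ for $k\le p'$ and $q_k=b_k/c$ for $k\ge p'$. The two definitions agree at $p'$. Apply Lemma~\ref{lem:valley} with $n=p'-p-1$ and $t=\sigma/\sqrt{1+c^2}\ge16\ln(1+1/c)=4r$.

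Define points $x^k=(v_k,z^k)\in\R\times\R^{n+1}$ by $v_N=0$, $v_k=v_{k+1}+\gamma_kcq_k$, and
\[
z^k=z_0+q_0\sum_{i=k}^{p-1}\gamma_i\,e_0\ \ (k<p),\qquad z^k=z_{k-p}\ \ (p\le k<p'),\qquad z^k=z_{n+1}\ \ (k\ge p').
\]
Let $\phi(v,z)=cv+\kappa(z)$. By (ii) and (iii),
\begin{equation}\label{eq:traj}
x^{k+1}=x^k-\gamma_kq_k\nabla\phi(x^k),\qquad q_k\|\nabla\phi(x^k)\|=b_k .
\end{equation}
For $k\ge p'$ we have $\phi(x^k)=cv_k$, and for $p'\le k<N$,
\[
0\le\lambda(q_k)-\lambda(q_{k+1})\le\ln\frac{q_k}{q_{k+1}}\le\frac{c\gamma_kb_k}{4}=\frac{cv_k-cv_{k+1}}4 .
\]
Hence there is a nondecreasing, piecewise linear, $\frac14$-Lipschitz function $\ell\ge0$ with the following values. It equals $\lambda(q_k)$ at $cv_k$ for $k\ge p'$, it is constant on $[cv_{p'},\infty)$, and it vanishes on $(-\infty,-4\lambda(q_N)]$. Let $\omega$ be an antiderivative of $e^{\ell}-1$, and set $f=\omega\circ\phi$.

For $k<p'$ we have $\phi(x^k)\ge cv_{p'}$. Thus $\omega'(\phi(x^k))=q_k$ for all $k$, and \eqref{eq:traj} shows that $(x^k)$ is the required trajectory of $f$.

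The function $f$ is convex, because $\phi$ is convex and $\omega$ is convex and nondecreasing. By (i), $\|\nabla\phi\|\le\sqrt2$ and $\lip\nabla\phi\le\|\nabla\phi\|/2$. Also $\lip\omega'\le(1+\omega')/4$. Therefore
\[
\lip\nabla f\le\frac{1+\omega'(\phi)}4\|\nabla\phi\|^2+\frac{\omega'(\phi)}2\|\nabla\phi\|
\le\frac12+\Big(\frac{\sqrt2}4+\frac12\Big)\|\nabla f\|\le1+\|\nabla f\| .
\]
The point $x_*=(-4\lambda(q_N)/c,\,0)$ is a minimizer, so $f\in\F$ by Lemma~\ref{lem:local}. Finally,
\[
\|x^0-x_*\|\le\|x^0-x^p\|+\|z_0\|+v_p+4\lambda(q_N)/c .
\]
Here $\|x^0-x^p\|\le\sum_{k<p}\gamma_kb_k$, $\|z_0\|\le\sigma$, $v_p\le c(p'-p)\sigma+\sum_{k\ge p'}\gamma_kb_k$ and $q_N\le b_0$. This proves (b).

For (a), use the same construction without the variable $z$, with $c=1$, $p=p'=0$, $\phi(v)=v$ and $q_k=b_k$.
\end{proof}

\section{Worst-case complexity over all step-size rules}

We begin with the upper bounds.

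\begin{teo}\label{teo:upper}
Let Assumptions~\ref{as:cvx} and~\ref{as:sm} hold, and let $\|x^0-x_*\|\le R$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} with $\theta$ from \eqref{eq:theta} satisfies $f(x^k)-f_*\le\varepsilon$ for all
\[
k\ge1+\frac{2L_0R^2}{\varepsilon}+12\Big(\frac{L_1R}{\theta}\Big)^2 .
\]
\item[(b)] If $\|\nabla f(x^0)\|\le M$ and \eqref{eq:Lambda} holds, then $(L_0,L_1)$-GD with $\eta=1/2$ satisfies $f(x^k)-f_*\le\varepsilon$ for all $k\ge1+2L_0R^2/\varepsilon+8L_1R\sqrt\Lambda$.
\end{enumerate}
\end{teo}
\begin{proof}
(a) By Lemma~\ref{lem:step}, the distance to $x_*$ never increases and there are at most $4A^2/\theta^2$ long steps. By Lemma~\ref{lem:mono}, they all precede the short steps. At the first short step, $\lambda(G_k)\le\theta$.

If $\theta=\lambda(\delta/A)$, then $F_k\le AG_k\le\delta$ from that moment on. Otherwise $\theta=A^{2/5}$, and \eqref{eq:log} gives $16AG_k/G_\delta\le e^{4\theta}$. By Lemma~\ref{lem:short}, a further $1+2A^2/\delta+8A\sqrt\theta$ steps suffice, and $A\sqrt\theta=A^2/\theta^2$.

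(b) Since $16A\le(3+A)^3$, we have $16AG_0/G_\delta\le e^{4\Lambda}$. Apply Lemma~\ref{lem:short}.
\end{proof}

The lower bound rests on a dichotomy. If the rule takes a large step at even one gradient norm, we hold it at that norm in a valley. If it takes no large step on a wide range of norms, we lead it down through that range along a path much longer than $A$. We first exclude rules that fail in dimension one.

\begin{lem}\label{lem:obstruction}
If $T(s)<\infty$, $G_\delta\le G\le M$ and $\lambda(G)\le A$, then $0<s(G)<2\lambda(G)$.
\end{lem}
\begin{proof}
If $s(G)\le0$, take $f'(x)=\min\{G,(e^x-1)_+\}$ and $x^0=\lambda(G)$. The iterates never move left.

If $s(G)\ge2\lambda(G)$, put $u=s(G)/2-\lambda(G)\ge0$. Take the even function with $f'(x)=(e^{x-u}-1)_+$ for $x\ge0$, and $x^0=s(G)/2$. The iterates alternate between $x^0$ and $-x^0$.

In both cases $f\in\F$, the initial distance is $\lambda(G)$, and $G_k=G$ for all $k$. By \eqref{eq:gap}, $T(s)=\infty$.
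\end{proof}

\begin{lem}[One large step]\label{lem:trap}
Suppose that $T(s)<\infty$, $G_\delta\le G\le M$, $\lambda(G)\le A/10$ and $s(G)\ge24\ln(1+A)$. Then
\[
1+T(s)\ge\frac{A^2}{32\,s(G)\lambda(G)}\ge\frac{A^2}{64\,\lambda(G)^2}.
\]
\end{lem}
\begin{proof}
Write $\sigma=s(G)$ and $\lambda=\lambda(G)$. By Lemma~\ref{lem:obstruction}, $\sigma<2\lambda\le A/5$. Let $N=\lfloor A^2/(32\sigma\lambda)\rfloor$, which we may assume is positive, and let $c=8\lambda/A\in[1/A,1]$. Apply Lemma~\ref{lem:template}(b) with $b_0=G$, $\gamma_k=\sigma/G$, $p=0$ and $p'=N$. The distance is at most
\[
cN\sigma+\sigma+4\lambda/c\le A/4+A/5+A/2<A .
\]
By \eqref{eq:crit}, $T(s)\ge N$.
\end{proof}

\begin{lem}[No large steps]\label{lem:stairs}
Let $\Delta,S\ge1$ and $n\ge2$ be real numbers with $e^\Delta G_\delta\le M$, and put $\bar\lambda=\lambda(e^\Delta G_\delta)$. Suppose that $0<s\le S$ on $[G_\delta,e^\Delta G_\delta]$ and
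\begin{equation}\label{eq:budget}
7000\,n\sqrt\Delta+200\,S^6\big(\Delta^2+\bar\lambda\sqrt\Delta\big)\le A .
\end{equation}
Then $T(s)\ge n\Delta$.
\end{lem}
The first term of \eqref{eq:budget} does not involve $S$. This is why the final bound loses no logarithm.

\begin{proof}
\emph{Levels.} Starting from $H_1=e^\Delta G_\delta$, define, as long as $H_i\ge G_\delta$,
\[
s_i=s(H_i),\qquad c_i=\begin{cases}1,&s_i\le1000,\\ s_i^{-2},&s_i>1000,\end{cases}\qquad
H_{i+1}=\frac{c_iH_i}2,\qquad n_i=\Big\lceil n\ln\frac2{c_i}\Big\rceil .
\]
Let $m$ be the last index with $H_m\ge G_\delta$. Then $m\le1+\Delta/\ln2\le3\Delta$ and $c_i\ge S^{-2}$. Moreover,
\begin{equation}\label{eq:levels}
\sum_{i=1}^mn_i\ge n\ln\frac{H_1}{H_{m+1}}\ge n\Delta,\qquad
c_in_is_i\le2n\,c_is_i\ln\frac2{c_i}\le1400\,n .
\end{equation}

\emph{Blocks.} Put $\rho=1/(2S^2\sqrt m)\le1/2$. We use blocks $j=0,\dots,m$ with initial values
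\[
\beta_0=\rho H_1,\qquad \beta_j=\sqrt{(1-\rho^2)(H_j^2-H_{j+1}^2)}\ \ (1\le j<m),\qquad \beta_m=\sqrt{1-\rho^2}\,H_m .
\]
For $1\le i\le m$ these satisfy
\begin{equation}\label{eq:beta}
\sum_{j\ge i}\beta_j^2=(1-\rho^2)H_i^2,\qquad \tfrac34H_i\le\beta_i\le H_i .
\end{equation}
We define the values $b_k^j$ recursively in $k$, always setting $G_k=(\sum_j(b_k^j)^2)^{1/2}$ and $\gamma_k=s(G_k)/G_k$. The steps are grouped into \emph{plateaus} $1,\dots,m$, separated by \emph{transitions}.

\emph{Plateau $i$.} At its start, the blocks $j\ge i$ have their initial values, and the blocks $j<i$ have joint Euclidean norm $\rho H_i$. This holds for $i=1$. By \eqref{eq:beta}, $G_k=H_i$ exactly. We make $n_i$ steps from iterates with these same block values. If $c_i<1$, the last of these steps multiplies block $i$ by $c_i/\sqrt{1+c_i^2}$. Nothing else changes.

\emph{Transition from $i$ to $i+1$, for $i<m$.} Let $Q_k$ be the joint norm of the blocks $j\le i$. Initially $Q_k\ge\rho H_i>\rho H_{i+1}$. Keep the blocks $j>i$ constant, and update
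\begin{equation}\label{eq:decay}
\frac1{b^j_{k+1}}=\frac1{b^j_k}+\frac{\tau_k\gamma_k}{4S^2}\qquad(j\le i).
\end{equation}
We take $\tau_k=1$ if this leaves $Q_{k+1}>\rho H_{i+1}$. Otherwise we choose $\tau_k\in(0,1]$ so that $Q_{k+1}=\rho H_{i+1}$, and plateau $i+1$ begins. During the transition $H_{i+1}\le G_k\le H_i$, so $0<s(G_k)\le S$.

Let $\Gamma$ be the sum of the step sizes already used in the transition, at an iterate where it has not yet ended. By \eqref{eq:decay}, each of the $i+1\le m$ decaying blocks is at most $4S^2/\Gamma$. Since $Q_k>\rho H_{i+1}$, we get $\Gamma<8mS^4/H_{i+1}$. As $H_i/H_{i+1}\le2S^2$, the total length of the transition, including a possible final step, satisfies
\begin{equation}\label{eq:translength}
\sum_k\gamma_kG_k\le16mS^6+S\le17mS^6 .
\end{equation}

If all transitions end, let $N$ be the number of steps up to the end of plateau $m$. By \eqref{eq:levels}, $N\ge n\Delta$. If some transition never ends, stop inside it at any $N\ge n\Delta$. In both cases $G_0=H_1\le M$ and $G_k\ge G_\delta$ for $k<N$.

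\emph{Realization.} The update \eqref{eq:decay} gives $0\le\ln(b^j_k/b^j_{k+1})\le\gamma_kb_k^j/(4S^2)$. Suppose that plateau $j$ took place and $c_j<1$. Then block $j$ satisfies Lemma~\ref{lem:template}(b), with $c=c_j$ and with $[p,p')$ equal to that plateau. Indeed, $\sigma=s_j\beta_j/H_j\le s_j$, and
\[
\sigma\ge\tfrac34s_j\ge24\ln(1+s_j^2)\qquad\text{because } s_j>1000 .
\]
Every other block satisfies Lemma~\ref{lem:template}(a).

\emph{Distance.} We split the vector $(D_j)_j$ of distances given by Lemma~\ref{lem:template} into five parts and bound the Euclidean norm of each.
\begin{enumerate}
\item Its own plateau contributes at most $c_jn_js_j\le1400n$ to block $j\ge1$. This part has norm at most $1400n\sqrt m$.
\item A plateau $i<j$ contributes $n_is_i\beta_j/H_i\le c_in_is_i2^{-(j-i)}$ to block $j$. The sum over $i$ is at most $1400n$, so this part also has norm at most $1400n\sqrt m$.
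\item Plateau $i$ contributes to the blocks $j<i$ a vector of norm $n_is_i\rho\le1400nS^2\rho=700n/\sqrt m$. The sum over $i$ has norm at most $700n\sqrt m$.
\item A transition step contributes a vector of norm $\gamma_kG_k$. By \eqref{eq:translength}, these add up to at most $17m^2S^6$.
\item The remaining terms are at most $S+4S^2\bar\lambda\le5S^2\bar\lambda$ in each of the $m+1$ blocks.
\end{enumerate}
Since $m\le3\Delta$,
\[
D\le3500\,n\sqrt{3\Delta}+153\,\Delta^2S^6+10\,S^2\bar\lambda\sqrt\Delta\le A .
\]
Now \eqref{eq:crit} gives $T(s)\ge N\ge n\Delta$.
\end{proof}

The term $L_0R^2/\varepsilon$ is forced already by $L_0$-smooth functions of two variables. We prove this in Appendix~\ref{app} (Lemma~\ref{lem:smooth}). We can now state the main result.

\begin{teo}\label{teo:main}
There is an absolute constant $c_0>0$ with the following property. Let $L_0,L_1,R,\varepsilon>0$, and let $M$ satisfy \eqref{eq:Lambda}, where $M=\Lambda=\infty$ is allowed. With $\theta$ from \eqref{eq:theta}, put
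\[
\mathcal N:=1+\frac{L_0R^2}{\varepsilon}+\min\Big\{L_1R\sqrt\Lambda,\ \Big(\frac{L_1R}\theta\Big)^2\Big\}.
\]
Then
\[
c_0\,\mathcal N\ \le\ 1+\inf_sT(s)\ \le\ 12\,\mathcal N ,
\]
where the infimum is over all functions $s:(0,\infty)\to\R$.
\end{teo}
\begin{proof}
The upper bound follows from Theorem~\ref{teo:upper}. For the lower bound, fix $s$ with $T(s)<\infty$. In view of Lemma~\ref{lem:smooth}, it suffices to bound $1+T(s)$ from below by a constant multiple of $\min\{A\sqrt\Lambda,A^2/\theta^2\}$.

This minimum is bounded by an absolute constant if $A$ is bounded or if $\theta>A/50$. We therefore assume that $\theta\le A/50$ and that $A$ exceeds a sufficiently large absolute constant. Put
\[
\Delta=\min\{\Lambda,A^{2/5}\}\ge1,\qquad S=24\ln(1+A),\qquad W=[G_\delta,e^\Delta G_\delta].
\]
By \eqref{eq:log}, $\lambda(G_\delta)\le\ln(8A)+\lambda(\delta/A)\le4\theta$. Hence $\lambda\le5\theta\le A/10$ on $W$, and $s>0$ on $W$ by Lemma~\ref{lem:obstruction}.

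\emph{Case 1: $s(G)>S$ for some $G\in W$.} Lemma~\ref{lem:trap} gives $1+T(s)\ge A^2/(1600\,\theta^2)$.

\emph{Case 2: $s\le S$ on $W$ and $\theta\le A^{3/5}$.} Take $n=A/(14000\sqrt\Delta)\ge2$ in Lemma~\ref{lem:stairs}. The left side of \eqref{eq:budget} is at most $A/2+1200\,S^6A^{4/5}\le A$. Hence
\[
14000\,T(s)\ge A\sqrt\Delta=\min\{A\sqrt\Lambda,A^{6/5}\}\ge\min\{A\sqrt\Lambda,A^2/\theta^2\}.
\]

\emph{Case 3: $s\le S$ on $W$ and $\theta>A^{3/5}$.} Apply Lemma~\ref{lem:template}(a) with $b_k=G_\delta$, $\gamma_k=s(G_\delta)/G_\delta$ and $N=\lfloor A/(2S)\rfloor$. The distance is at most $A/2+16\theta\le A$. By \eqref{eq:crit}, $T(s)\ge N\ge A^{4/5}\ge A^2/\theta^2$.
\end{proof}

Algorithm~\ref{alg} has a jump, and the position of the jump depends on the problem parameters. The last theorem shows that both features are needed for the exponent $6/5$.

\begin{teo}\label{teo:cont}
Let $M=\infty$. There are absolute constants $c_1,A_1>0$ such that the bound
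\begin{equation}\label{eq:43}
T(s)\ge c_1\frac{(L_1R)^{4/3}}{\ln(L_1R)}
\end{equation}
holds in each of the following situations.
\begin{enumerate}
\item[(a)] The rule $s$ is continuous, $L_1R\ge A_1$, and $\ln(2+8L_1^2\varepsilon/L_0)\le(L_1R)^{1/3}$.
\item[(b)] The rule $s$ depends on $L_0$ and $L_1$ only, $\varepsilon=L_0R/L_1$, and $R$ ranges over a suitable sequence tending to infinity.
\end{enumerate}
\end{teo}
\begin{proof}
Take $A$ large, and assume $T(s)<\infty$ for the values of $A$ considered, since otherwise \eqref{eq:43} is trivial. Let $m=\lfloor A^{2/3}/3\rfloor$ and $W=[G_\delta,2^mG_\delta]$. In both situations $\lambda(G_\delta)\le m$. So $\lambda\le2m\le A/10$ on $W$, and $s>0$ on $W$ by Lemma~\ref{lem:obstruction}. We claim that for any $S'>0$,
\begin{equation}\label{eq:simple}
s\le S'\text{ on }W\quad\Longrightarrow\quad T(s)\ge\frac{A\sqrt m}{4S'} .
\end{equation}

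The example for \eqref{eq:simple} uses geometrically separated scales, like the path-length examples for quadratics in \cite{gupta}. For $1\le j\le m$, let $H_j=2^{j-1}G_\delta$ and $f_j'(v)=\min\{H_j,(e^v-1)_+\}$. Then $f(v)=\sum_jf_j(v_j)$ belongs to $\F$ and is minimized at $0$. Start at $v_j=\lambda(H_j)+A/(2\sqrt m)$. The initial distance is at most $2m^{3/2}+A/2\le A$.

The quantity $V=\sum_j(v_j-\lambda(H_j))_+$ initially equals $A\sqrt m/2$. While $V>0$, let $i$ be the largest index with a positive term. Then $H_i\le G_k\le2^mG_\delta$. So $F_k>\delta$, and the step lowers $V$ by at most $S'\sum_{j\le i}H_j/H_i\le2S'$. This proves \eqref{eq:simple}.

(a) Let $S=24\ln(1+A)$. If $s\le S$ on $W$, use \eqref{eq:simple}. If $s(G_\delta)\ge S$, Lemma~\ref{lem:trap} gives $1+T(s)\ge A^{4/3}/64$. In the remaining case, continuity gives $G\in W$ with $s(G)=S$, and Lemma~\ref{lem:trap} gives $1+T(s)\ge A^2/(64Sm)$. Each of these bounds implies \eqref{eq:43}.

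(b) Here $\delta=A$. Suppose first that $s(G)\ge24\ln(1+\lambda(G)^3)$ for arbitrarily large $G$. For such $G$ take $A=\lambda(G)^3$. When $G$ is large, $G\ge1+8A$ and $\lambda(G)\le A/10$, so Lemma~\ref{lem:trap} gives $1+T(s)\ge A^{4/3}/64$. Otherwise, for all large $A$ we have $s\le24\ln(1+A^2)$ on $W$, and \eqref{eq:simple} applies.
\end{proof}

\begin{remark}
An iteration counter can replace the knowledge of $R$ and $\varepsilon$. Run Algorithm~\ref{alg} with the threshold $(k+1)^{1/3}$ at step $k$. The long steps again come first. By \eqref{eq:long}, their number $K$ satisfies $\frac35K^{5/3}\le4A^2$. At the switch, $\lambda(G_K)\le(K+1)^{1/3}$. Lemma~\ref{lem:short} then gives accuracy $\varepsilon$ after $O(1+L_0R^2/\varepsilon+(L_1R)^{6/5})$ steps, for all $\varepsilon$ simultaneously.
\end{remark}

\section{Conclusion}

We found the order of the best worst-case complexity of gradient descent with a step that depends only on the current gradient norm. The accuracy $\varepsilon=L_0R/L_1$, with no bound on the initial gradient, gives a simple comparison as $L_1R\to\infty$. The optimal rule needs $\Theta((L_1R)^{6/5})$ iterations. Every continuous rule needs $\Omega((L_1R)^{4/3}/\ln(L_1R))$. The accelerated method of \cite{everest} needs only $O(L_1R\ln(L_1R))$ gradients. So clipping is not the best rule, and even the best rule is polynomially slower than a method with memory.

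The constants in our lower bounds are not optimized, and the dimension of the hard functions grows with $L_1R$. The lower bounds do not cover steps that use function values, randomness or the iteration number. For $L$-smooth functions, dependence on the iteration number already improves the rate \cite{silver}. We do not know the best exponent of $L_1R$ for these larger classes.

\appendix
\section{Construction of a worst case based on smooth convex minimization}\label{app}

A Huber function alone does not give the term $A^2/\delta$, because a rule may take very large steps when the gradient is small. We add a second coordinate that forces the average step size to stay bounded.

\begin{lem}\label{lem:smooth}
If $M\ge G_\delta$, every rule satisfies $1+T(s)\ge A^2/(1280\,\delta)$.
\end{lem}
\begin{proof}
We may assume that $T(s)<\infty$ and $A^2\ge1024\,\delta$. Put
\[
a=16\delta/A\le A/64,\qquad b_0=\sqrt{2\delta},\qquad I=\Big[a,\sqrt{a^2+b_0^2}\Big].
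\]
Since $a^2\le\delta/4$, every $G\in I$ satisfies $G\le\frac32\sqrt\delta\le\min\{A,G_\delta\}$. All functions below are convex with $1$-Lipschitz gradient, and their initial gradient norms lie in $I$.

\emph{Step 1: restrictions on the rule.} Let $G\in I$. If $s(G)\le0$, take $f'(x)=\min\{G,x_+\}$ and $x^0=A$. The error stays at least $GA/2\ge8\delta$, which contradicts $T(s)<\infty$. So $s(G)>0$.

Suppose that $s(G)>2G$, and let $D=\min\{s(G)/2,A\}\ge G$. Take the even function with $f'(x)=\min\{G,(x-s(G)/2+D)_+\}$ for $x\ge0$. The point $x^0=s(G)/2$ is at distance $D$ from a minimizer. The iterates alternate between $\pm x^0$, with error at least $GD/2=\min\{Gs(G)/4,GA/2\}$. Since $T(s)<\infty$ and $GA/2>\delta$, we must have $Gs(G)\le4\delta$. Thus, for $G\in I$,
\begin{equation}\label{eq:restr}
s(G)>2G\quad\Longrightarrow\quad s(G)\le A/4\ \text{ and }\ G<b_0 .
\end{equation}

For $0\le b\le b_0$, write $\gamma(b)=s(G)/G$ with $G=\sqrt{a^2+b^2}$. Then $\gamma>0$, and $\gamma(b_0)\le2$ by \eqref{eq:restr}.

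\emph{Step 2: a coordinate with bounded average step size.} We construct an even convex function $q$ with $1$-Lipschitz derivative, and a point $|z_0|\le A/2$, such that the iteration $z_{k+1}=z_k-\gamma(|q'(z_k)|)\,q'(z_k)$ satisfies $|q'(z_k)|\le b_0$ and
\begin{equation}\label{eq:avg}
\sum_{i<k}\gamma(|q'(z_i)|)\le20k\qquad\text{for all }k .
\end{equation}
Define $b_{i+1}=b_i(1-\gamma(b_i)/8)$ as long as $\gamma(b_i)\le4$. If this continues forever, take $q(z)=z^2/16$ and $z_0=8b_0\le A/2$.

Otherwise, let $b$ be the first term with $\bar\gamma:=\gamma(b)>4$. It is not $b_0$, so it has a predecessor $b'\in(b,2b]$. Put
\[
h=\gamma(b')b'=8(b'-b)\le8b,\qquad j=\Big\lfloor\frac{(\bar\gamma-2)b}h\Big\rfloor,\qquad p=\frac{\bar\gamma b-jh}2\ge b .
\]
Let $q'$ be odd, piecewise linear through $(0,0)$, $(p,b)$ and $(p+h,b')$, and constant beyond $p+h$. Its slopes are $b/p\le1$, $1/8$ and $0$. Start at $z_0=p+jh$. By \eqref{eq:restr}, $z_0\le\bar\gamma b\le A/4$.

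The iteration makes $j$ steps of length $h$, each with step size at most $4$, and arrives at $p$. One step with step size $\bar\gamma$ then takes it to $p-\bar\gamma b=-z_0$, and the pattern repeats with the opposite sign. Since $j+1>(\bar\gamma-2)/8\ge\bar\gamma/16$, the step sizes in each group of $j+1$ steps add up to at most $20(j+1)$. The large step comes last in its group, so \eqref{eq:avg} holds.

\emph{Step 3: the hard function.} Let $f(v,z)=u(v)+q(z)$ with $u'(v)=\min\{a,v_+\}$. Start at $(A/2,z_0)$, which is within distance $A$ of the minimizer $(0,0)$. While $v\ge A/4$ we have $u'(v)=a$, so $z$ follows the iteration of Step 2 and the error is at least $aA/8>\delta$. By \eqref{eq:avg} and induction, $v_k\ge A/2-20ka\ge A/4$ for all $k\le A/(80a)=A^2/(1280\,\delta)$.
\end{proof}

\end{document}
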